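# Control Parameterization with Continuous Inequality Constraints: Bounded Measurable Controls and Exact Error Constants for Two Classes of Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control parameterization restricts an optimal control problem to step controls with $p$ pieces and free switching times. For problems with continuous inequality constraints on the state and control, and a total variation penalty of weight $\gamma\ge0$, Loxton, Lin, Rehbock and Teo proved that the restricted value $V_p$ tends to the optimal value $V$. They assumed a strict feasibility condition and controls of bounded variation. We extend their theorem to bounded measurable controls. We then compute $\lim p(V_p-V)$, in terms of Lagrange multipliers, for two classes of problems with uniformly bounded feasible controls. In the first, $\gamma=0$ and the active constraints have independent control gradients. No convexity, second-order condition or optimal control is required, and when the limit is positive we also find the asymptotic distribution of the switching times. In the second, $\gamma>0$ and the problem is convex and strictly feasible. For nonconvex problems with $\gamma>0$, we prove the corresponding upper bound under a linearized Slater condition at an optimal control.

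*Mathematics Subject Classification.* 49M25, 49M37, 41A25.

*Key words and phrases.* Control parameterization, mixed constraints, total variation, free knots, asymptotic error.

## 1. Introduction.

An optimal control often runs along a bound that moves with time or with the state. A step control cannot do this: to remain feasible on a whole subinterval, it must stay away from the bound on most of it. The control parameterization method, which optimizes over step controls with $p$ pieces, therefore produces a value $V_p$ that may exceed the optimal value $V$ for every $p$. This paper is about the size of the difference.

Teo, Goh and Wong [14] proved that $V_p\to V$ for measurable controls and pure state constraints. Mixed state-control constraints were treated in [10] for piecewise continuous controls. Loxton, Lin, Rehbock and Teo [9, Theorem 5.4] allowed controls of bounded variation and a total variation penalty of weight $\gamma\geq 0$, assuming that an optimal control is the endpoint of a segment of strictly feasible controls. Their theorem gives no rate, and they left the case of measurable controls open. For sampled-data problems with control and terminal constraints, convergence of states, costs and costates is proved in [4].

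Quantitative results are known under more structure. For mixed constraints, first-order bounds for the Euler scheme hold under independence and coercivity conditions [5]. Asymptotically optimal sampling instants have been studied for unconstrained linear-quadratic problems [2], and for bilinear systems near a smooth optimal control [1]. The closest antecedent of our formula comes from quadrature. Tasaki [13] showed, for suitably regular $\varphi$, that the best lower Riemann sum with $p$ intervals has error asymptotic to $(\int|\varphi'|^{1/2})^2/(2p)$. Holhoş [7] gave a weighted version. These results correspond to a scalar control with a linear cost and no dynamics.

We first answer the question in [9] for essentially bounded measurable controls (Theorem 5.1). Our main results then replace convergence by an expansion of the form

$$V_p=V+\frac1{2p}\Bigg(\int_0^T\Big(\sum_j\mu_j\,\big|\partial_th_j+\partial_xh_j\,f\big|\Big)^{1/2}dt\Bigg)^2+o(1/p).$$

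Here $f$ defines the dynamics, $h_j\ge0$ are the constraints, and $\mu_j$ are their multipliers. We prove this in two settings, both with uniformly bounded feasible controls.

- If $\gamma=0$ and the active constraints have independent control gradients, it holds for nonconvex $C^1$ problems, with the integral minimized over the optimal *relaxed* controls (Theorem 5.2). Relaxed controls are needed even when there is a unique, smooth optimal control.
- If $\gamma>0$ and the problem is convex and strictly feasible, it holds with a supremum over multipliers and a minimum over optimal controls (Theorem 5.3). Pure state constraints are allowed here.

For nonconvex problems with $\gamma>0$ we obtain only the upper bound, under a linearized Slater condition at an optimal control.

## 2. Problem Formulation.

We use the setting of [9]. The system and constraints are

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x^0\in\mathbb R^n, \tag{1}$$

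$$h_j(t,x(t),u(t))\ge0\quad\text{for a.e. }t\in[0,T],\qquad j=1,\dots,q. \tag{2}$$

The functions $f$ and $h_j$, and the functions $\Phi$ and $\mathcal L$ below, are continuously differentiable. We assume $|f(t,x,u)|\le L(1+|x|+|u|)$ for $t\in[0,T]$.

The class $\mathcal U$ of admissible controls consists of the essentially bounded measurable functions $u:[0,T]\to\mathbb R^r$, modulo null sets. If $\gamma>0$, they must also have bounded variation. A control of bounded variation is always represented by the version that is right-continuous on $[0,T)$ and left-continuous at $T$. This version has the least variation [9, Lemma 4.7], and it satisfies (2) everywhere if it does so almost everywhere. We write $\operatorname{Var}u$ for the sum of the variations of its components. Let $\mathcal F$ be the set of $u\in\mathcal U$ satisfying (2).

**Problem P.** *Minimize over $\mathcal F$ the functional*

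$$J(u)=J_0(u)+\gamma\operatorname{Var}u,\qquad J_0(u)=\Phi(x(T))+\int_0^T\mathcal L(t,x(t),u(t))\,dt. \tag{3}$$

The variation term is omitted when $\gamma=0$. Throughout, $\mathcal F\neq\emptyset$ and $V:=\inf_{\mathcal F}J$ is finite.

We absorb time and the running cost into the state. Put $z=(t,x,y)\in\mathbb R^{n+2}$, $F=(1,f,\mathcal L)$ and $\Psi(z)=\Phi(x)+y$. Let $z^u$ solve $\dot z=F(z,u)$ with $z(0)=(0,x^0,0)$, so that $J_0(u)=\Psi(z^u(T))$. For a function $\varphi(z,u)$, write $\varphi[u](t)=\varphi(z^u(t),u(t))$. The *margin* of $u$ is

$$\kappa(u)=\min_j\operatorname*{ess\,inf}_t h_j[u](t),$$

and $u$ is *strictly feasible* if $\kappa(u)>0$. Gradients and multipliers are row vectors, and $\|\cdot\|$ is the essential supremum norm.

Uniformly bounded controls have uniformly bounded, uniformly Lipschitz trajectories. For any continuous path $\tilde z$, Gronwall's inequality gives

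$$\|z^v-\tilde z\|\le C\max_t\Big|\tilde z(t)-z^v(0)-\int_0^tF(\tilde z,v)\,ds\Big|, \tag{4}$$

where $C$ depends only on the data and on bounds for $v$ and $\tilde z$.

The derivative of the $j$th constraint along the system, with the control held constant, is

$$D_j:=\partial_zh_j\,F=\partial_th_j+\partial_xh_j\,f. \tag{5}$$

All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $t$ and over the intervals of the partition in use. They may depend on parameters that are held fixed, such as $\epsilon$.

## 3. Control Parameterization.

Let $\mathcal U^p$ be the set of controls that are constant on each interval $[\tau_{k-1},\tau_k)$ for some knots $0=\tau_0\le\dots\le\tau_p=T$. Put $\mathcal F^p=\mathcal F\cap\mathcal U^p$.

**Problem P$_p$.** *Minimize $J$ over $\mathcal F^p$.*

Its value $V_p$ is nonincreasing in $p$, and $V_p\ge V$. By [9, Theorem 3.2], the suboptimal control constructed in [9] has cost $V_p$. We do not need the infimum to be attained.

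We use Richter's theorem [11] in the following form. *Let $\varphi$ be an $\mathbb R^d$-valued function, integrable for a finite positive measure of mass $\Delta$, and let $E$ have full measure. Then there are $\omega_1,\dots,\omega_{d+1}\in E$ and $\alpha_i\ge0$ with $\sum\alpha_i=\Delta$ and $\sum\alpha_i\varphi(\omega_i)=\int\varphi$.*

**Theorem 3.1.** *For every $R>0$ there is $C>0$ with the following property. If $u\in\mathcal U$, $\|u\|\le R$ and $p\ge n+3$, then some $v\in\mathcal U^p$ satisfies*

$$J(v)\le J(u)+C/p,\qquad\kappa(v)\ge\kappa(u)-C/p.$$

*Proof.* Divide $[0,T]$ into $\lfloor p/(n+3)\rfloor$ blocks of equal length $\Delta=O(1/p)$. On each block $B$, Richter's theorem gives times $s_1\le\dots\le s_{n+3}$ and weights $\alpha_i\geq0$ with

$$\sum_i\alpha_i=\Delta,\qquad\sum_i\alpha_iF[u](s_i)=\int_BF[u]\,dt.$$

We may require $|u(s_i)|\le R$ and $h_j[u](s_i)\ge\kappa(u)$ for all $j$. Let $v$ take the values $u(s_1),\dots,u(s_{n+3})$, in this order, on consecutive subintervals of lengths $\alpha_i$. The order of the samples is preserved, so $\operatorname{Var}v\le\operatorname{Var}u$ if $u$ has bounded variation.

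The integral of $F(z^u,v)-F(z^u,u)$ is $O(\Delta^2)$ over a block and $O(\Delta)$ over part of a block. By (4), $\|z^v-z^u\|=O(\Delta)$, which gives the cost estimate. On the $i$th subinterval, $h_j[v](t)=h_j[u](s_i)+O(\Delta)$, which gives the margin estimate. □

Errors of order $1/p$ do occur, with or without the penalty.

**Example 1.** Let $T=1$ and $0\le\gamma<1$. Minimize $\int_0^1u\,dt+\gamma\operatorname{Var}u$ subject to $t\le u(t)\le2$. For $\gamma>0$ we have $\gamma\operatorname{Var}u\ge\int_0^\gamma(u(1)-u(t))\,dt$. Hence every feasible control satisfies $J(u)\ge\gamma+\int_\gamma^1u\,dt$. Equality holds if $u$ is nondecreasing, is constant on $[0,\gamma)$, and has $u(1)=1$.

Thus $\max\{t,\gamma\}$ is optimal, and Problem P$_p$ asks for the best upper Riemann sum of $t$ on $[\gamma,1]$. This gives $V_p-V=(1-\gamma)^2/(2p)$.

## 4. Preliminary Results.

The first three lemmas need no constraint qualification. Given bounded measurable $u$ and $d$, let $\zeta$ solve

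$$\dot\zeta=\partial_zF[u]\,\zeta+\partial_uF[u]\,d,\qquad\zeta(0)=0. \tag{6}$$

**Lemma 4.1.** *As $\rho\downarrow0$, uniformly for $u$ and $d$ in bounded subsets of $L^\infty$,*

$$J_0(u+\rho d)=J_0(u)+\rho\,\Psi'(z^u(T))\zeta(T)+o(\rho),$$

$$h[u+\rho d]=h[u]+\rho\big(\partial_zh[u]\,\zeta+\partial_uh[u]\,d\big)+o(\rho).$$

*Proof.* The derivatives of the data are uniformly continuous on bounded sets. Applying (4) with $\tilde z=z^u+\rho\zeta$ therefore gives $z^{u+\rho d}=z^u+\rho\zeta+o(\rho)$. Now expand $\Psi$ and $h$. □

The next lemma shows how much slack suffices to replace a control by its local means.

**Lemma 4.2.** *For each $p$, let $w=w_p$ be a control, bounded independently of $p$. Suppose $[0,T]$ is partitioned into finitely many intervals $I$ of length $O(1/p)$, on each of which $w$ has essential oscillation $O(1/p)$. Let $v$ equal the mean of $w$ on each $I$. Then $J(v)\le J(w)+o(1/p)$, and for $t\in I$,*

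$$h_j[v](t)\ge\frac1{|I|}\int_I\Big(h_j[w]-\tfrac12|I|\,\big|D_j[w]\big|\Big)ds-o(1/p). \tag{7}$$

*Proof.* Fix $c\in I$, and let $\sigma$ be the mean of $w$ on $I$. For a $C^1$ function $\varphi$ and a.e. $t\in I$,

$$\varphi(z^w(t),w(t))-\varphi(z^w(t),\sigma)=\partial_u\varphi(z^w(c),\sigma)(w(t)-\sigma)+o(1/p).$$

The left side thus has integral $|I|\,o(1/p)$ over $I$, and $O(p^{-2})$ over any part of $I$. Taking $\varphi=F$ and using (4) gives $\|z^v-z^w\|=o(1/p)$. Hence $J_0(v)=J_0(w)+o(1/p)$.

The mean of $w$ on $[\tau_{k-1},\tau_k)$ is $\int_0^1w(\tau_{k-1}+s(\tau_k-\tau_{k-1}))\,ds$. For each $s$, these sampling points increase with $k$. So $\operatorname{Var}v\le\operatorname{Var}w$ when $w$ has bounded variation, and the cost estimate follows.

Taking $\varphi=h_j$ shows that the means of $h_j[v]$ and $h_j[w]$ on $I$ differ by $o(1/p)$. On $I$, the function $h_j[v]$ has derivative $D_j[v]$, so it differs from its mean by at most $\frac12|I|\sup_I|D_j[v]|$. Finally, $D_j[v](t)=D_j[w](s)+o(1)$ for $t\in I$ and a.e. $s\in I$. This proves (7). □

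Conversely, a feasible step control must carry this amount of slack. Given $\epsilon\in(0,1)$ and knots $\tau_0,\dots,\tau_p$, split the $k$th interval into $1+\lfloor\epsilon p(\tau_k-\tau_{k-1})/T\rfloor$ equal *cells*. Counting empty ones, there are $p'\in[p,(1+\epsilon)p]$ cells, each of length at most $T/(\epsilon p)$.

**Lemma 4.3.** *Let $v_p\in\mathcal F^p$ be uniformly bounded, and fix $\epsilon\in(0,1)$. There is a constant $K$ with the following property. Let $m_p:[0,T]\to[0,\infty)^q$ be uniformly bounded and measurable, with oscillation $o(1)$ on the cells $I$ of $v_p$. Put*

$$b_I=\int_I\Big(\sum_jm_{p,j}\,|D_j[v_p]|\Big)^{1/2}dt.$$

*Then*

$$\int_0^T\sum_jm_{p,j}\min\{p\,h_j[v_p],K\}\,dt\ \ge\ \frac p2\sum_Ib_I^2-o(1)\ \ge\ \frac{(\sum_Ib_I)^2}{2(1+\epsilon)}-o(1). \tag{8}$$

*Proof.* Take $K=(T/\epsilon)\sup_{p,j}\|D_j[v_p]\|$. Fix a nonempty cell $I$ and $c\in I$, and put $d_j=D_j[v_p](c)$. Let $t_j$ be the left endpoint of $I$ if $d_j\ge0$, and the right endpoint otherwise.

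On $I$, the function $h_j[v_p]$ is nonnegative and has derivative $d_j+o(1)$. Also $p|d_j||t-t_j|\le K$. Therefore

$$\min\{p\,h_j[v_p](t),K\}\ge p\,|d_j|\,|t-t_j|-o(1).$$

The contribution of $I$ to the left side of (8) is thus at least

$$\frac p2|I|^2\sum_jm_{p,j}(c)|d_j|-|I|\,o(1)\ \ge\ \frac p2b_I^2-|I|\,o(1).$$

Summing gives the first inequality. The second is the Cauchy–Schwarz inequality. □

For the rest of this section, $\gamma=0$ and the following condition holds. The *graph* of a control is the set of points $(t,x(t),u(t))$, with a null set of times disregarded.

**Assumption 1.** There is a compact set $Z\subset\{(t,x,u):h\ge0\}$ that contains the graphs of all feasible controls. At each point of $Z$, the gradients $\partial_uh_j$ with $h_j=0$ are linearly independent.

Let $Z_\delta$ be the closed $\delta$-neighborhood of $Z$, and let $e_j$ be the $j$th unit row vector in $\mathbb R^q$. Handling mixed constraints through a right inverse of the active gradients is a classical device; see [6]. We need a uniform version.

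**Lemma 4.4.** *There are $\delta>0$ and a continuous $r\times q$ matrix function $A(t,x,u)$ such that*

$$\partial_uh_j\,A=e_j\quad\text{at every point of }Z_\delta\text{ where }h_j\le\delta. \tag{9}$$

*Proof.* Consider a point of $Z$ with active set $S$. On a small ball around it, the gradients indexed by $S$ remain independent, and the other constraints exceed a positive constant. On this ball, define the columns of $A$ indexed by $S$ by the pseudoinverse of $(\partial_uh_j)_{j\in S}$, and set the other columns to zero. Then $\partial_uh_jA=e_j$ for $j\in S$.

Cover $Z$ by finitely many such balls, and combine the local matrices with a partition of unity on a neighborhood of $Z$. Choose $\delta$ smaller than the finitely many positive constants, and so small that $Z_\delta$ lies in this neighborhood. □

For a row vector $\lambda\in\mathbb R^{n+2}$, define the continuous functions

$$G=\partial_zF-\partial_uF\,A\,\partial_zh,\qquad\mu=\lambda\,\partial_uF\,A,\qquad a=\sum_j\mu_j^+|D_j|. \tag{10}$$

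Here $\mu_j^\pm=\max\{\pm\mu_j,0\}$. Given a control $u$, let $\lambda^u$ solve

$$\dot\lambda=-\lambda\,G[u],\qquad\lambda(T)=\Psi'(z^u(T)). \tag{11}$$

Write $\mu^u$ and $a^u$ for $\mu$ and $a$ evaluated along $(z^u,u,\lambda^u)$. For controls with graph in $Z_\delta$, the functions $\lambda^u$ are uniformly bounded and uniformly Lipschitz, and $\int_0^T\sum_j|\mu_j^u|\,dt\le C_0$ for a fixed constant $C_0$.

**Lemma 4.5.** *Let $u$ have graph in $Z_\delta$, and let $\xi:[0,T]\to\mathbb R^r$ be bounded and measurable. There are controls $u_\rho$ with $\|u_\rho-u\|=O(\rho)$ such that*

$$J_0(u_\rho)=J_0(u)+\rho\int_0^T\lambda^u\,\partial_uF[u]\,\xi\,dt+o(\rho),$$

$$h_j[u_\rho]=h_j[u]+\rho\,\partial_uh_j[u]\,\xi+o(\rho)\quad\text{wherever }h_j[u]\le\delta.$$

*In particular, if $\xi=A[u]g$ with $g$ bounded and measurable, then*

$$J_0(u_\rho)=J_0(u)+\rho\int_0^T\mu^ug\,dt+o(\rho),\qquad h_j[u_\rho]\ge\min\{h_j[u],\tfrac\delta2\}+\rho g_j-o(\rho). \tag{12}$$

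*The estimates are uniform in $u$, and for $\xi$ and $g$ in bounded sets.*

*Proof.* Solve $\dot\zeta=G[u]\zeta+\partial_uF[u]\xi$ with $\zeta(0)=0$. Put $d=\xi-(A\,\partial_zh)[u]\zeta$ and $u_\rho=u+\rho d$. Then (6) holds, and $\frac d{dt}(\lambda^u\zeta)=\lambda^u\partial_uF[u]\xi$. By (9), $\partial_zh_j\zeta+\partial_uh_jd=\partial_uh_j\xi$ wherever $h_j[u]\le\delta$. Lemma 4.1 gives the two expansions. Where $h_j[u]>\delta$ we have $h_j[u_\rho]\ge\delta-O(\rho)$, which completes the proof of (12). □

We now recall relaxed controls [15]. A relaxed control is a measurable family $\nu=(\nu_t)$ of probability measures on a compact subset of $\mathbb R^r$. We write $d\nu=\nu_t(d\theta)\,dt$. Its trajectory $z^\nu$ solves $\dot z=\int F(z,\theta)\nu_t(d\theta)$, and $J_0(\nu)=\Psi(z^\nu(T))$. Its costate $\lambda^\nu$ solves (11) with $G[u]$ replaced by

$$\bar G(t)=\int G(z^\nu(t),\theta)\,\nu_t(d\theta).$$

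For a continuous function $\psi(z,\theta,\lambda)$, put

$$\langle\psi,\nu\rangle=\int\psi(z^\nu(t),\theta,\lambda^\nu(t))\,d\nu.$$

Ordinary controls are identified with families of Dirac measures. We call $\nu$ *feasible* if $(t,x^\nu(t),\theta)\in Z$ for $\nu$-a.e. $(t,\theta)$. Let $\mathcal O$ be the set of feasible $\nu$ with $J_0(\nu)=V$. The proof of Theorem 5.2 will show that no feasible relaxed control has smaller cost.

For an ordinary control $w$, Gronwall's inequality gives

$$\|\lambda^w-\lambda^\nu\|\le C|\lambda^w(T)-\lambda^\nu(T)|+C\max_t\Big|\int_t^T\lambda^\nu(G[w]-\bar G)\,ds\Big|. \tag{13}$$

Every uniformly bounded sequence of controls has a subsequence $u_k$ converging to a relaxed control $\nu$ [15]. This means that, for every continuous $\varphi$,

$$\int_0^t\varphi(s,u_k(s))\,ds\to\int_0^t\!\!\int\varphi(s,\theta)\,d\nu\quad\text{uniformly in }t.$$

By (4) and (13), trajectories and costates then converge uniformly, and $\langle\psi,u_k\rangle\to\langle\psi,\nu\rangle$. Taking for $\psi$ the distance to $Z$ shows that limits of feasible controls are feasible. In particular, $\mathcal O\ne\emptyset$.

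The next lemma will let us reproduce the oscillations of a relaxed control using an arbitrarily small fraction of the knots. It combines Richter's theorem with the symmetric ordering of Strang splitting [12].

**Lemma 4.6.** *Let $\nu$ be a feasible relaxed control, and let $\psi$ be continuous. For each $N$ there are a control $w_N$ and a partition of $[0,T]$ into at most $(6n+16)N$ intervals of length at most $T/N$ such that, as $N\to\infty$:*

(a) *$w_N$ has oscillation $O(1/N)$ on each interval, and its graph lies within $O(1/N)$ of $Z$;*

(b) *$J_0(w_N)=J_0(\nu)+o(1/N)$ and $\kappa(w_N)\ge-o(1/N)$;*

(c) *$\langle\psi,w_N\rangle\to\langle\psi,\nu\rangle$.*

*Proof.* Write $z=z^\nu$, $\lambda=\lambda^\nu$ and $\Delta=T/N$. Divide $[0,T]$ into blocks $B$ of length $\Delta$. Let $c_B$ be the midpoint of $B$, and let $\bar z_B$ be the average of the values of $z$ at its endpoints. Apply Richter's theorem to $\nu$ on $B\times\mathbb R^r$ and to the map

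$$(s,\theta)\mapsto\big(F,\ \ G\,(\bar z_B-z(s)),\ \ \lambda(s)G,\ \ \psi\big)\in\mathbb R^{3n+7}, \tag{14}$$

where the functions are evaluated at $(z(s),\theta,\lambda(s))$. We obtain $M=3n+8$ points $(s_i,\theta_i)$ with $(s_i,x^\nu(s_i),\theta_i)\in Z$, and weights $\alpha_i$. A subscript $i$ on a function will denote its value at $(z(s_i),\theta_i)$.

Divide $B$ into consecutive intervals of lengths

$$\alpha_1/2,\ \dots,\ \alpha_M/2,\ \alpha_M/2,\ \dots,\ \alpha_1/2,$$

and let $E_i$ be the union of the two with index $i$. Let $\tilde z$ be the continuous path that starts at $z(0)$ and has derivative $F_i$ on $E_i$. By the first component of (14), $\tilde z=z$ at the endpoints of every block. Hence $\|\tilde z-z\|=O(\Delta)$. By symmetry, $\tilde z(t)+\tilde z(2c_B-t)=2\bar z_B$ on $B$, and so

$$\int_{E_i}\tilde z\,dt=\alpha_i\bar z_B. \tag{15}$$

Define $w=w_N$ by

$$w(t)=\theta_i-(A\,\partial_zh)_i\,\big(\tilde z(t)-z(s_i)\big),\qquad t\in E_i.$$

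On $E_i$ we have $w=\theta_i+O(\Delta)$ and

$$F(\tilde z,w)=F_i+G_i(\tilde z-z(s_i))+o(\Delta).$$

By (15) and the second component of (14),

$$\int_B\big(F(\tilde z,w)-\dot{\tilde z}\big)dt=R_B+o(\Delta^2),\qquad R_B:=\int_B\bar G(s)\big(\bar z_B-z(s)\big)ds.$$

Let $\bar G_B$ and $\dot z_B$ be the means of $\bar G$ and $\dot z$ on $B$. Integration by parts gives

$$\int_B(\bar z_B-z)\,ds=\int_B(s-c_B)(\dot z-\dot z_B)\,ds.$$

Consequently,

$$|R_B|\le C\Delta\int_B\big(|\bar G-\bar G_B|+|\dot z-\dot z_B|\big)ds.$$

The block means of an integrable function converge to it in $L^1$, so $\sum_B|R_B|=o(\Delta)$. Over part of a block, the integral of $F(\tilde z,w)-\dot{\tilde z}$ is $O(\Delta^2)$. Thus (4) yields $\|z^w-\tilde z\|=o(\Delta)$. This proves (a) and the cost estimate in (b).

On $E_i$ we now have

$$h_j[w]=h_j(z(s_i),\theta_i)+(\partial_zh_j-\partial_uh_j\,A\,\partial_zh)_i\big(\tilde z-z(s_i)\big)+o(\Delta).$$

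The first term is nonnegative. If it is at most $\delta$, the second term vanishes by (9). Otherwise the sum is at least $\delta-O(\Delta)$. This completes (b).

Finally, the third component of (14) gives $\int_B\lambda(G[w]-\bar G)\,dt=o(\Delta)$. By (13), $\lambda^w\to\lambda$ uniformly. The last component of (14) then gives (c). □

On $\mathcal O$, the quantities just introduced are the usual costate and multipliers. In particular, they do not depend on the choice of $A$.

**Lemma 4.7.** *For $\nu\in\mathcal O$ there is exactly one pair, consisting of an absolutely continuous $\lambda(t)$ and a bounded measurable $\mu^\nu(t,\theta)$ defined $\nu$-a.e., such that along $(z^\nu(t),\theta)$,*

$$\begin{gathered}-\dot\lambda=\int(\lambda\,\partial_zF-\mu^\nu\partial_zh)\,\nu_t(d\theta),\qquad\lambda(T)=\Psi'(z^\nu(T)),\\ \lambda\,\partial_uF=\mu^\nu\partial_uh,\qquad\mu_j^\nu\ge0,\qquad\mu_j^\nu h_j=0\qquad\nu\text{-a.e.}\end{gathered} \tag{16}$$

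*It is given by $\lambda=\lambda^\nu$ and $\mu^\nu=\lambda^\nu\partial_uF\,A$.*

*Proof.* If (16) holds, then $\lambda\,\partial_uF\,A=\mu^\nu\partial_uh\,A=\mu^\nu$ by (9). Hence $\dot\lambda=-\lambda\bar G$, which proves uniqueness. The stated pair satisfies the first line of (16) by definition.

For the second line, let $\xi(z,\theta,\lambda)$ be continuous, with $\partial_uh_j\,\xi\ge0$ at the points of $Z$ where $h_j=0$. We claim that

$$\langle\lambda\,\partial_uF\,\xi,\nu\rangle\ge0. \tag{17}$$

By adding $\eta A\mathbf 1$ to $\xi$, where $\mathbf 1=(1,\dots,1)^\top$, and letting $\eta\downarrow0$ at the end, we may assume $\partial_uh_j\xi\ge\eta>0$ at those points. Restrict $z$ and $\lambda$ to a large ball. By compactness, there is $\delta'\in(0,\delta]$ such that $\partial_uh_j\xi\ge\eta/2$ on $Z_{\delta'}\cap\{h_j\le\delta'\}$.

Take $w_N$ from Lemma 4.6 with $\psi=\lambda\,\partial_uF\,\xi$. Perturb it by Lemma 4.5 in the direction $\xi(z^{w_N},w_N,\lambda^{w_N})$. For each small fixed $\rho$, the resulting control is feasible for all large $N$. Letting $N\to\infty$ gives $V\le V+\rho\langle\psi,\nu\rangle+o(\rho)$, and (17) follows.

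We apply (17) three times. The choice $\xi=A(\mu^-)^\top$ gives $\mu^\nu\ge0$. The choice $\xi=-Ah$ then gives $\mu_j^\nu h_j=0$. Lastly, put $Q=\mathrm{Id}-A\,\partial_uh$, so that $\partial_uh_jQ=0$ for active $j$. The choice $\xi=-QQ^\top(\lambda\,\partial_uF)^\top$ gives $\lambda\,\partial_uF\,Q=0$, which is the remaining equation. □

## 5. Main Convergence Results.

We begin with convergence for measurable controls. Assumption 1 is not needed for this.

**Theorem 5.1.** *Let $\gamma\ge0$. Then*

$$\lim_{p\to\infty}V_p\le\inf\{J(u):u\in\mathcal U,\ \kappa(u)>0\}. \tag{18}$$

*In particular, suppose that $u^*\in\mathcal U$ is optimal, that $\bar u\in\mathcal U$, and that $u_\rho=u^*+\rho(\bar u-u^*)$ is strictly feasible for $0<\rho\le1$. Then $V_p\to V$. If moreover $\kappa(u_\rho)\ge c\rho^\beta$ for some $c>0$ and $\beta\ge1$, then $V_p-V=O(p^{-1/\beta})$.*

*Proof.* By Theorem 3.1, $V_p\le J(u)+C/p$ once $p\geq n+3$ and $C/p\le\kappa(u)$. This proves (18). Lemma 4.1 and the convexity of the variation give $J(u_\rho)\le J(u^*)+O(\rho)$, so $\lim V_p\le J(u^*)$. The controls $u_\rho$ are uniformly bounded, so one constant $C$ serves for all of them. The rate follows on taking $\rho=(C/(cp))^{1/\beta}$. □

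The inequality $\lim V_p\le J(u^*)$ did not use optimality. It therefore also gives $V_p\to J(u^*)$ when $u^*$ is optimal only among controls of bounded variation. Thus [9, Theorem 5.4] is included.

We next determine the first-order error when $\gamma=0$. Put $\Lambda(\nu)=\langle\sqrt a,\nu\rangle$. For $\nu\in\mathcal O$, Lemma 4.7 shows that

$$\Lambda(\nu)=\int_0^T\omega_\nu(t)\,dt,\qquad\omega_\nu(t)=\int\Big(\sum_j\mu_j^\nu(t,\theta)\,\big|D_j(z^\nu(t),\theta)\big|\Big)^{1/2}\nu_t(d\theta),$$

where $\mu^\nu$ is the multiplier in (16).

**Theorem 5.2.** *Let $\gamma=0$ and let Assumption 1 hold. Then $\Lambda$ attains its minimum $\Lambda_*$ on $\mathcal O$, and*

$$\lim_{p\to\infty}p\,(V_p-V)=\tfrac12\Lambda_*^2. \tag{19}$$

*Let $v_p\in\mathcal F^p$ have knots $\tau_k^p$ and satisfy $J(v_p)=V_p+o(1/p)$. If a subsequence converges to a relaxed control $\nu$, then $\nu\in\mathcal O$ and $\Lambda(\nu)=\Lambda_*$. If also $\Lambda_*>0$, then along this subsequence,*

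$$\frac1p\,\#\{1\le k\le p:\tau_k^p\le t\}\ \to\ \frac1{\Lambda_*}\int_0^t\omega_\nu(s)\,ds,\qquad t\in[0,T]. \tag{20}$$

*Proof. Upper bound.* Fix a feasible relaxed control $\nu$ and $\epsilon\in(0,1)$. Let $w=w_N$ be given by Lemma 4.6, with $N=\lfloor\epsilon p/(6n+16)\rfloor$ and $\psi=\sqrt{a+\epsilon}$. Its partition has at most $\epsilon p$ nonempty intervals $P$, on each of which $a^w$ has oscillation $o(1)$. With $a_P=\sup_Pa^w$, it follows that

$$S_p:=\sum_P|P|\sqrt{a_P+\epsilon}\ \to\ S:=\langle\sqrt{a+\epsilon},\nu\rangle.$$

Divide each $P$ into $\lceil(1-\epsilon)p|P|\sqrt{a_P+\epsilon}/S_p\rceil$ equal subintervals. There are at most $p$ subintervals in all. If $\ell(t)$ is the length of the one containing $t$, then

$$\ell\le\frac{S_p}{(1-\epsilon)p\sqrt{a_P+\epsilon}}\ \text{ on }P,\qquad\int_0^T\ell\,a^w\,dt\le\frac{S_p^2}{(1-\epsilon)p}.$$

Apply (12) to $w$ with $\rho=1/p$ and the uniformly bounded functions $g_j=\frac p2\ell\,|D_j[w]|+\epsilon$. By Lemma 4.6(b), we obtain a control $w'=w+O(1/p)$ with

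$$J(w')\le J_0(\nu)+\frac1p\Big(\frac{S^2}{2(1-\epsilon)}+C_0\epsilon\Big)+o(1/p),$$

$$h_j[w']\ge\tfrac12\ell\,|D_j[w]|+\frac\epsilon p-o(1/p).$$

Lemma 4.2 applies to $w'$ on these subintervals, and $D_j[w']=D_j[w]+o(1)$. It yields $v\in\mathcal U^p$ with $\kappa(v)\ge\epsilon/p-o(1/p)$ and $J(v)\le J(w')+o(1/p)$. Thus $v$ is feasible for large $p$. Letting $p\to\infty$ and then $\epsilon\downarrow0$, we find

$$\limsup_{p\to\infty}p\,\big(V_p-J_0(\nu)\big)\le\tfrac12\Lambda(\nu)^2. \tag{21}$$

In particular, $V\le J_0(\nu)$ for every feasible $\nu$. Taking $\nu\in\mathcal O$ shows that $V_p\to V$.

*Lower bound.* Let $v_p$ be as in the statement, and pass to a subsequence converging to $\nu$. Since $J(v_p)\to V$, we have $\nu\in\mathcal O$.

Fix $\epsilon\in(0,1)$. The functions $m_p=(\mu^{v_p})^+$ satisfy the hypotheses of Lemma 4.3, because $v_p$ is constant on each cell, while $z^{v_p}$ and $\lambda^{v_p}$ are uniformly Lipschitz. With $K$ from that lemma, apply (12) to $v_p$ with $\rho=1/p$ and

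$$g_j=\epsilon-\min\{p\,h_j[v_p],K\}\,\chi_{\{\mu_j^{v_p}>0\}}.$$

For large $p$ we have $K/p\le\delta/2$, so the perturbed control has margin at least $\epsilon/p-o(1/p)$. Its cost is therefore at least $V$. Together with (8), this gives

$$p\,(J(v_p)-V)\ \ge\ \frac p2\sum_Ib_I^2-C_0\epsilon-o(1)\ \ge\ \frac{\Lambda(v_p)^2}{2(1+\epsilon)}-C_0\epsilon-o(1), \tag{22}$$

where $b_I=\int_I\sqrt{a^{v_p}}\,dt$.

Now $\Lambda(v_p)\to\Lambda(\nu)$, and $\epsilon$ is arbitrary. Hence $\liminf p(V_p-V)\ge\frac12\Lambda(\nu)^2$ along the subsequence. Since (21) holds for every element of $\mathcal O$, the limit $\nu$ minimizes $\Lambda$ on $\mathcal O$. Every subsequence has a convergent subsequence, so (19) follows.

*Distribution of the knots.* By (19) and (22), $\limsup p\sum_Ib_I^2\le\Lambda_*^2+2C_0\epsilon$. There are $p'\le(1+\epsilon)p$ cells, and $\sum_Ib_I=\Lambda(v_p)\to\Lambda_*$. The Cauchy–Schwarz inequality gives

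$$\sum_I\Big|b_I-\frac{\Lambda(v_p)}{p'}\Big|\le\Big(p'\sum_Ib_I^2-\Lambda(v_p)^2\Big)^{1/2}\le C\sqrt\epsilon+o(1),$$

with $C$ independent of $\epsilon$.

Let $k_p$ and $k_p'$ be the numbers of original intervals and of cells, respectively, whose right endpoint is at most $t$. Then $0\le k_p'-k_p\le\epsilon p$, so $|k_p'/p'-k_p/p|\le\epsilon$. The sum of $b_I$ over these $k_p'$ cells tends to $\int_0^t\omega_\nu\,ds$. Therefore

$$\limsup\Big|\Lambda_*\frac{k_p}p-\int_0^t\omega_\nu\,ds\Big|\le C\sqrt\epsilon+\Lambda_*\epsilon.$$

Letting $\epsilon\downarrow0$ proves (20). □

The minimum in Theorem 5.2 cannot be restricted to ordinary controls.

**Example 2.** Let $T=1$, $\dot x=u_1$ and $x(0)=0$. Minimize

$$\int_0^1(x^2+u_2-x-t)\,dt\quad\text{subject to}\quad-1\le u_1\le1,\quad0\le u_2-x-t\le1.$$

Assumption 1 holds, $V=0$, and the only ordinary optimal control is $u^*(t)=(0,t)$. The set $\mathcal O$ consists of the $\nu$ for which, at a.e. $t$, we have $\theta_2=t$ and $\theta_1\in[-1,1]$ has mean zero.

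System (16) is solved by $\lambda=(0,0,1)$, with multiplier $1$ for $u_2-x-t\ge0$ and $0$ for the other constraints. Hence

$$\Lambda(\nu)=\int\sqrt{1+\theta_1}\,d\nu\ge\int\frac{1+\theta_1}{\sqrt2}\,d\nu=\frac1{\sqrt2},$$

with equality exactly when $\theta_1=\pm1$ almost everywhere. Thus $pV_p\to1/4$, whereas evaluating the formula at $u^*$ would give $1/2$. Moreover, the first components of the controls $v_p$ in Theorem 5.2 have $L^1$ norm tending to $1$. These controls chatter and do not converge to $u^*$ in $L^1$.

We turn to $\gamma>0$. The pointwise corrections of Lemma 4.5 are no longer available, since they may increase the variation. We use duality instead, in the spirit of the formula for the directional derivative of a convex value function [3].

Let $u^*$ be optimal. For $d\in\mathcal U$, let $\zeta$ solve (6) with $u=u^*$, and set

$$\hat J(d)=\Psi'(z^{u^*}(T))\zeta(T)+\gamma\big(\operatorname{Var}(u^*+d)-\operatorname{Var}u^*\big),$$

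$$\hat h(d)=h[u^*]+\partial_zh[u^*]\,\zeta+\partial_uh[u^*]\,d.$$

Then $\hat J$ is convex, $\hat J(0)=0$, and $\hat h$ is affine. The *linearized Slater condition* holds at $u^*$ if $\min_j\inf_t\hat h_j(\bar d)>0$ for some $\bar d\in\mathcal U$.

Let $\mathcal M(u^*)$ be the set of integrable functions $m:[0,T]\to[0,\infty)^q$ such that

$$\hat J(d)\ge\int_0^Tm\,\hat h(d)\,dt\quad\text{for all }d\in\mathcal U\text{ with }\hat h(d)\ge0. \tag{23}$$

Multipliers may now be nonunique and have singular parts. As the proof below shows, $\mathcal M(u^*)$ contains the densities of their absolutely continuous parts. With the convention $\sup\emptyset=0$, define

$$\Lambda_\gamma(u^*)=\sup_{m\in\mathcal M(u^*)}\int_0^T\Big(\sum_jm_j\,|D_j[u^*]|\Big)^{1/2}dt.$$

We call Problem P *convex* if $\Phi$ is convex and, as functions of $(x,u)$, $f$ is affine, $\mathcal L$ is convex and each $h_j$ is concave.

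**Theorem 5.3.** *Let $\gamma>0$.*

(a) *If the linearized Slater condition holds at an optimal control $u^*$, then*

$$\limsup_{p\to\infty}p\,(V_p-V)\le\tfrac12\Lambda_\gamma(u^*)^2<\infty.$$

(b) *If Problem P is convex, has a strictly feasible control, and has uniformly bounded feasible controls, then optimal controls exist and*

$$\lim_{p\to\infty}p\,(V_p-V)=\tfrac12\min_{u^*\ \mathrm{optimal}}\Lambda_\gamma(u^*)^2.$$

*Proof.* (a) Taking $d=\bar d$ in (23) bounds $\mathcal M(u^*)$ in $L^1$, so $\Lambda_\gamma(u^*)<\infty$. Fix $c>\frac12\Lambda_\gamma(u^*)^2$, and let $D^*$ be the column vector with entries $|D_j[u^*]|$.

Let $X$ be the uniform closure of the real step functions on $[0,T]$, normalized as in Section 2. Then $D^*$ and $\hat h(d)$ belong to $X^q$. Let $\mathcal S$ be the convex set of positive step functions $\ell$ with $\int_0^Tdt/\ell\le1$.

*Step 1.* We claim that there are $\ell\in\mathcal S$, $d\in\mathcal U$ and $s,\eta>0$ with

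$$\hat J(d)<sc,\qquad\hat h(d)\ge s\big(\tfrac12\ell D^*+\eta\mathbf 1\big). \tag{24}$$

Let $\mathcal K$ be the set of $(\alpha,g)\in\mathbb R\times X^q$ such that, for some $s>0$ and $d\in\mathcal U$,

$$\hat J(d)<s\alpha,\qquad\min_j\inf_t\big(\hat h_j(d)-sg_j\big)>0.$$

It consists of the positive multiples of an open convex set, so it is an open convex cone. If the claim fails, $\mathcal K$ is disjoint from the convex set $\{(c,\frac12\ell D^*):\ell\in\mathcal S\}$. By the Hahn–Banach theorem, some continuous linear functional $\alpha_0\alpha-\pi(g)$ is positive on $\mathcal K$ and nonpositive on that set.

The cone $\mathcal K$ is stable under increasing $\alpha$ and decreasing $g$. Hence $\alpha_0\ge0$, and $\pi(g)=\sum_j\pi_j(g_j)$ with each $\pi_j$ a positive functional. By the linearized Slater condition, $(\alpha,\mathbf 1)\in\mathcal K$ for some $\alpha$. This forces $\alpha_0>0$, and we normalize $\alpha_0=1$. Since $(\hat J(d),\hat h(d))$ lies in the closure of $\mathcal K$,

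$$\hat J(d)\ge\pi(\hat h(d))\quad(d\in\mathcal U),\qquad\pi(\ell D^*)\ge2c\quad(\ell\in\mathcal S). \tag{25}$$

The first inequality says that $\pi$ is a Lagrange multiplier.

Put $M_j(t)=\pi_j(\chi_{[0,t)})$ for $t<T$, and $M_j(T)=\pi_j(1)$. These functions are nondecreasing. Let $m_j=M_j'$. The integral of $m_j$ over an interval is at most the increment of $M_j$. Therefore $\pi(g)\ge\int_0^Tmg\,dt$ for nonnegative step functions $g$, and by density for all nonnegative $g\in X^q$. So $m\in\mathcal M(u^*)$.

Divide $[0,T]$ into $N$ equal intervals $P$, and let $\beta_N=\pi(\chi_PD^*)/|P|$ on $P$. Then $\beta_N\to mD^*$ at every point where all $M_j$ are differentiable and $D^*$ is continuous, and hence almost everywhere. Also $\int_0^T\beta_N\,dt=\pi(D^*)$. The functions $\sqrt{\beta_N+1/N}$ are thus bounded in $L^2$, and Vitali's theorem gives

$$S_N:=\int_0^T\sqrt{\beta_N+1/N}\,dt\ \to\ \int_0^T\sqrt{mD^*}\,dt\le\Lambda_\gamma(u^*).$$

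The function $\ell=S_N/\sqrt{\beta_N+1/N}$ belongs to $\mathcal S$, and

$$\pi(\ell D^*)=\int_0^T\ell\beta_N\,dt\le S_N^2.$$

For large $N$ this contradicts (25). The claim is proved.

*Step 2.* Fix $\epsilon\in(0,1)$. Put $\rho=1/((1-\epsilon)sp)$ and $w=u^*+\rho d$. For large $p$, Lemma 4.1, the convexity of $\hat J$ and (24) give

$$J(w)\le V+\frac c{(1-\epsilon)p}+o(1/p),$$

$$h[w]=(1-\rho)h[u^*]+\rho\hat h(d)+o(1/p)\ge\frac{\frac12\ell D^*+\eta\mathbf 1}{(1-\epsilon)p}-o(1/p).$$

Divide each interval $P$ on which $\ell$ has a constant value $\ell_P$ into $\lceil(1-\epsilon)p|P|/\ell_P\rceil$ equal parts. This gives at most $(1-\epsilon)p+O(1)$ intervals, each of length at most $\ell/((1-\epsilon)p)$.

Let $W(t)$ be the variation of $u^*$ on $[0,t]$, and put $\vartheta=2(1+W(T))/(\epsilon p)$. Add the knots $\inf\{t:W(t)\ge k\vartheta\}$ for integers $1\le k\le W(T)/\vartheta$. There are at most $\epsilon p/2$ of them. For large $p$ the partition has at most $p$ intervals, and $u^*$ has oscillation at most $\vartheta$ on the interior of each.

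Lemma 4.2 therefore applies to $w$. It gives $v\in\mathcal U^p$ with $\kappa(v)\ge\eta/p-o(1/p)$ and $J(v)\le J(w)+o(1/p)$. Hence $\limsup p(V_p-V)\le c/(1-\epsilon)$. Letting $\epsilon\downarrow0$ and $c\downarrow\frac12\Lambda_\gamma(u^*)^2$ proves (a).

(b) A minimizing sequence is uniformly bounded, and it has uniformly bounded variation because $\gamma>0$. By Helly's selection theorem [8], a subsequence converges pointwise. The limit is feasible by (4) and dominated convergence, and it is optimal by lower semicontinuity of the variation.

The functional $J_0$ is convex, and each $h_j[u](t)$ is concave in $u$. For every optimal $u^*$ and every $u\in\mathcal U$, it follows that

$$J(u)-V\ge\hat J(u-u^*),\qquad\hat h(u-u^*)\ge h[u]. \tag{26}$$

The second inequality, applied to a strictly feasible control, shows that (a) holds at every optimal control.

Choose $v_p\in\mathcal F^p$ with $J(v_p)=V_p+o(1/p)$. This is a minimizing sequence. From any subsequence, extract one that converges almost everywhere to an optimal control $u^*$. For $m\in\mathcal M(u^*)$, (23) and (26) give

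$$J(v_p)-V\ge\int_0^Tm\,h[v_p]\,dt.$$

Fix $\epsilon\in(0,1)$, and take $K$ from Lemma 4.3. Apply that lemma with $m_p=\tilde m$, a fixed nonnegative continuous function. By dominated convergence, along the subsequence,

$$\liminf p\,(V_p-V)\ge\frac1{2(1+\epsilon)}\Big(\int_0^T\sqrt{\tilde mD^*}\,dt\Big)^2-K\sum_j\|m_j-\tilde m_j\|_{L^1}.$$

The constant $K$ does not depend on $\tilde m$. Let $\tilde m\to m$ in $L^1$, then let $\epsilon\downarrow0$, and finally take the supremum over $m$. This gives $\liminf p(V_p-V)\ge\frac12\Lambda_\gamma(u^*)^2$ along the subsequence.

Since (a) holds at every optimal control, $u^*$ minimizes $\Lambda_\gamma$. The initial subsequence was arbitrary, so the full sequence has the asserted limit. □

## 6. Conclusion.

Under the strict feasibility condition of [9], control parameterization converges for bounded measurable controls. For the problems covered by Theorems 5.2 and 5.3(b), its first-order error is determined by the multipliers and by the rates at which the active constraints change while the control is held constant.

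Two cases are not settled here. For nonconvex problems with $\gamma>0$, we have proved only an upper bound for the constant. For $\gamma=0$, Assumption 1 excludes active pure state constraints.
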